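# Minimax Bounds for Density Estimates from Complete and Incomplete Data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density on a cube, with smoothness $\beta$ in the $L^1$ sense and no positive lower bound, is to be estimated. There are $n_0$ complete observations and $n$ observations on each of several subsets of at most $s$ variables, the other variables being missing completely at random. Two problems are considered. One is to estimate the density itself, when it is a product of functions of the observed subsets. The other, which needs no such assumption, is to come close to some distribution with exactly the true marginals. In both problems the $L^1$ risk

$$(n+n_0)^{-\beta/(2\beta+s)}+n_0^{-\beta/\{2\beta+s-\min(\beta,1)\}}$$

is attained, to within a factor $n_0^{o(1)}$, by means of kernel estimates and coupled random imputations. This rate cannot be improved if all subsets of size $s\ge2$ are observed and each omits at least two variables. For $\beta\le1$ the same is true if each omits one variable, or if the subsets are the edges of any graph with a cycle. In these cases unlimited incomplete data lower the effective dimension by exactly $\min(\beta,1)$.

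*Keywords*: DENSITY ESTIMATION; MISSING DATA; IMPUTATION; KERNEL; MINIMAX RISK; OVERLAPPING MARGINALS

## 1. INTRODUCTION

When some records in a multivariate sample have missing components, one would like to know how much they add to a non-parametric estimate of the joint density. Titterington and Mill (1983) built kernel estimates from such data by imputing from estimated conditional densities. They found essentially no gain, and concluded that accuracy is governed by the number of complete cases. They closed with the example of three variables observed in pairs, where the best use of the data was unclear and the marginals need not determine the joint density.

Since then, Cannings and Fan (2022) have used incomplete records to reduce the variance of a kernel estimate without changing its rate, and Berrett (2024) has treated efficient estimation of linear functionals. Chérief-Abdellatif and Näf (2026) recover the complete-data exponent under missingness at random and a positivity condition; see also Zou *et al.* (2026). Basteri *et al.* (2026) fit the observed marginals and bound the joint error through the proportion of complete cases. They ask what more can be said under structural assumptions. For complete data, rates for positive densities with only low-order interactions are given by Stone (1994) and Vandermeulen *et al.* (2024).

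For an unrestricted smooth density, the conclusion of Titterington and Mill is correct as to rate, because the perturbations in the usual lower bound can be given zero marginals. There are two natural ways to remove this obstacle. We may assume that there are no interactions beyond the observed subsets. Alternatively, we may accept any distribution with the true marginals as a correct answer. One might then expect enough incomplete data to make the complete cases unnecessary.

It turns out, for the designs listed in the Summary, that incomplete data improve the rate by a power of the sample size but cannot replace complete cases. We determine the exponents for all relative sizes of the two samples. I know of no earlier determination of this trade-off.

The estimates use minimum distance in the manner of Yatracos (1985). Their main ingredient is the repeated random imputation of Titterington and Mill, coupled across records by the familiar exponential race (see Li and El Gamal, 2018). The lower bounds exploit the ill-conditioning of three-way tables, which is known from De Loera and Onn (2006). Straszak and Vishnoi (2019) give conditions under which maximum entropy fits are stable.

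Throughout, data are missing completely at random, and we condition on the numbers of records of each kind.

## 2. GENERAL FORMULATION

A *design* $\mathcal S$ is a family of proper subsets of $\{1,\dots,d\}$, called patterns. Every variable belongs to some pattern, no pattern contains another, and the largest has size $s\ge2$. We have $n_0\ge2$ observations from a density $f$ and, for each $S\in\mathcal S$, $n\ge0$ observations from its marginal $f_S$. All observations are independent. Put $N=n+n_0$.

Write $\beta=q+\alpha$, with $q\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal F$ consist of the densities on $\mathbb R^d$ that vanish outside $[0,1]^d$, whose weak derivatives of order at most $q$ have $L^1$ norm at most $L$, and whose derivatives $Df$ of order $q$ satisfy

$$\|Df(\cdot+t)-Df\|_1\le L|t|^\alpha\qquad(t\in\mathbb R^d).$$

For $\beta=1$ this is a class of densities of bounded variation.

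Let $\mathcal F_\times$ consist of the members of $\mathcal F$ of *product form*,

$$f(x)=\prod_{S\in\mathcal S}a_S(x_S),$$

with non-negative bounded factors, no common bound being imposed. Within $\mathcal F_\times$ the marginals determine the density. Indeed $f_S$ is at most a multiple of $a_S$, so $\log a_S$ is integrable against $f_S$. Two members $f,f'$ with equal marginals therefore satisfy $\int(f-f')\log(f/f')=0$.

For any $f$, let $I(f)$ be the set of probability measures with marginals $f_S$, $S\in\mathcal S$. The two minimax risks are

$$R_\times=\inf_{\hat f}\sup_{f\in\mathcal F_\times}\mathbb E\|\hat f-f\|_1,\qquad R_I=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\inf_{P\in I(f)}\|\hat f-P\|_1 .$$

Here $\hat f$ is a density, and $\|\cdot\|_1$ for measures is the total variation norm. Define

$$\gamma=\min(\beta,1),\qquad \varepsilon=N^{-\beta/(2\beta+s)}+n_0^{-\beta/(2\beta+s-\gamma)}. \tag{1}$$

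The constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$, $\beta$ and $L$.

**Theorem 1.** *For every design, every $\beta>0$ and all $n\ge0$, $n_0\ge2$,*

$$R_I\lesssim\varepsilon(\log n_0)^3,\qquad R_\times\lesssim\varepsilon\exp\big(C\sqrt{\log n_0}\big).$$

**Theorem 2.** *Let $L$ exceed a constant depending on $d$ and $\beta$. Then $R_I\gtrsim\varepsilon$ and $R_\times\gtrsim\varepsilon$, for all $n\ge0$ and $n_0\ge2$, in each of the following cases.*

(i) *$\mathcal S$ consists of all subsets of size $s$, where $2\le s\le d-2$, and $\beta>0$.*

(ii) *$\mathcal S$ consists of all subsets of size $s=d-1\ge2$, and $\beta\le1$.*

(iii) *$\mathcal S$ is the edge set of a graph containing a cycle, and $\beta\le1$.*

In these cases the effective dimension falls from $s$ to $s-\gamma$ as $n$ grows, and falls no further. Up to factors $n^{o(1)}$, it takes $n^{1-\gamma/(2\beta+s)}$ complete cases to make $n$ incomplete records as useful as $n$ complete ones. Table 1 gives examples.

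TABLE 1
*Minimax rates, ignoring factors of smaller order than any power*

| Design | $\beta$ | Rate for $n=0$ | Rate as $n\to\infty$ | $n_0$ needed for the rate $n^{-\beta/(2\beta+s)}$ |
|---|---|---|---|---|
| All pairs, $d\ge3$ | 1 | $n_0^{-1/4}$ | $n_0^{-1/3}$ | $n^{3/4}$ |
| All pairs, $d\ge4$ | 2 | $n_0^{-1/3}$ | $n_0^{-2/5}$ | $n^{5/6}$ |
| All triples, $d\ge5$ | 2 | $n_0^{-2/7}$ | $n_0^{-1/3}$ | $n^{6/7}$ |

## 3. CONSTRUCTION OF THE ESTIMATES

We may suppose that $\varepsilon$ is smaller than any given constant. Let $1/h$ be the integer part of $\varepsilon^{-1/\beta}$ and put $k=3/h$. By (1),

$$\varepsilon\asymp k^{-\beta}\le k^{-\gamma},\qquad k^s/N\lesssim\varepsilon^2,\qquad k^{s-\gamma}/n_0\lesssim\varepsilon^2,\qquad k^s/n_0\lesssim\varepsilon. \tag{2}$$

For $\xi\in[0,h)^d$ consider the grid $(\xi+h\mathbb Z^d)\cap[-1,2)^d$, which has $k$ points on each axis. A *table* $v$ is a real function on this grid. We write $v(A)$ for its sum over $A$, $v_S$ for its marginal, $\|v\|=\sum|v(x)|$ and $\langle v,\phi\rangle=\sum v(x)\phi(x)$.

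A function $F$ on $[-1,2)^d$ gives a table $F^\xi=h^dF$, and the average of $\|F^\xi\|$ over $\xi$ is $\|F\|_1$. We shall construct a probability table $\hat p$ for every $\xi$ and define the density $\hat f$ by $\hat f^\xi=\hat p$.

Choose a bounded, compactly supported kernel $K_1$ whose moments of orders $1,\dots,q$ vanish and for which $\sum_{i\in\mathbb Z}K_1(t-i)=1$. The convolution of the uniform density on $[-\frac12,\frac12)$ with a function having suitable moments will do. Let $K_h$ be the product kernel with bandwidth $h$.

Split the complete cases into two halves, and let $\tilde p^{(1)},\tilde p^{(2)}$ be the tables of their kernel estimates. Let $\tilde p^{(S)}$ be the corresponding $|S|$-dimensional table, computed from the first half together with the $n$ observations on $S$. If $\bar p=(K_h*f)^\xi$, then $\mathbb E\tilde p^{(i)}=\bar p$, $\mathbb E\tilde p^{(S)}=\bar p_S$, and $\bar p$ has total 1.

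Let $V$ be the space of functions $\phi(x)=\sum_S\phi_S(x_S)$ on the grid. Let $\mathcal A$ consist of the Boolean combinations of at most nine sets $\{\phi>0\}$, $\phi\in V$. Define

$$M(v,w)=\sum_S\|v_S-w_S\|,\qquad \tilde M(v)=\sum_S\|v_S-\tilde p^{(S)}\|,$$

$$\rho(v,w)=\max_{A\in\mathcal A}\Big|\sqrt{v(A)_+}-\sqrt{w(A)_+}\Big|,\qquad W(v)=\max_{l\le d}\ \max_{t=1,\dots,k}\ (k/t)^\gamma\|v-v(\cdot+the_l)\|.$$

In the roughness measure $W$, $e_l$ is the $l$th unit vector and $v$ is extended by zero to the infinite grid. Note that $W(v)\le2k^\gamma\|v\|$, and that $W(v)\ge2$ for a probability table.

Now let $g$ be a strictly positive probability table and $r$ a positive integer. Take independent standard exponential variables $\omega_{ali}$, one for each $a\le r$, each variable $l$ and each grid value $i$ of that variable.

The $a$th imputation of $x_S$ fills in the variables $l\notin S$ in increasing order. At each step it chooses the $i$ that minimizes $\omega_{ali}/g(i\mid\cdot)$, where $g(i\mid\cdot)$ is the conditional probability under $g$ given the values already known or imputed. Call the completed point $x^{S,a}$.

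For fixed $x_S$, the $r$ completions are independent with law $g(\cdot\mid x_S)$. The same exponentials serve for every $x_S$, so different records tend to receive the same imputed values. Put

$$T\phi(x)=\phi(x)-\sum_S\frac1r\sum_{a=1}^r\phi(x^{S,a}),\qquad \|v\|_g=\mathbb E_\omega\sup_{\phi\in V,\ t\in\mathbb R}\big|v\{T\phi>t\}\big|. \tag{3}$$

For the problem $R_I$, let $\mathcal T$ be the set of all strictly positive probability tables, and take $r=1$. For $R_\times$, let $\mathcal T$ consist of those whose logarithm lies in $V$; the value of $r$ is given in Lemma 4. The estimate is obtained in two steps.

(A) Choose a pilot table $g\in\mathcal T$ to minimize $\tilde M(g)+\rho^2(g,\tilde p^{(1)})+\varepsilon W(g)$.

(B) Choose $\hat p\in\mathcal T$ to minimize $\tilde M(\hat p)+\rho^2(\hat p,\tilde p^{(1)})+\|\hat p-\tilde p^{(2)}\|_g$.

In each step we take the first member of a fixed countable dense subset of $\mathcal T$ that comes within $\varepsilon$ of the infimum. This makes $\hat f$ measurable.

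## 4. ASYMPTOTIC THEORY

We first show that all the discrepancies in (A) and (B) are small. We then show that they control the two losses.

Let $p^\sharp=(|K_h|*f)^\xi$, $c_K=\int|K_h|$ and

$$B=B(\xi)=1+\varepsilon^{-1}\|\bar p-f^\xi\|+k^\gamma\|p^\sharp-c_Kf^\xi\|+W(f^\xi).$$

Taylor's formula gives $\|K_h*f-f\|_1\lesssim h^\beta$, and also $\|f(\cdot+t)-f\|_1\lesssim|t|^\gamma$. In bounding $W$ it suffices, up to a constant, to consider shifts that are powers of two. Hence the average of $B$ over $\xi$ is $O(\log k)$.

Add a sufficiently small positive constant to $f^\xi$, or to each of its factors in the product case, and normalize. Since $\bar p$ has total 1, this gives $p\in\mathcal T$ with

$$\|p-f^\xi\|+\|p-\bar p\|\lesssim B\varepsilon,\qquad W(p)\lesssim B,\qquad p^\sharp(A)\lesssim p(A)+Bk^{-\gamma} \tag{4}$$

for all sets $A$.

Call $k\omega_{ali}$ the *rank* of value $i$ of variable $l$ in the $a$th imputation.

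**Lemma 1.** *Let $X$ have law $g$ and be independent of $\omega$. For $\lambda>0$, any given imputed coordinate of $X^{S,a}$ has rank exceeding $\lambda$ with probability $O\{W(g)\lambda^{-\gamma}\}$.*

*Proof.* The new value, together with those already present, is distributed according to a marginal $g_U$ of $g$. Let $H$ be the set of such configurations with $kg(i\mid\cdot)>\lambda$. We claim that $g_U(H)\lesssim W(g)\lambda^{-\gamma}$. This is trivial unless $2<\lambda<k$.

In that case put $t=\lceil2k/\lambda\rceil$, and let $\bar g$ be the average of the shifts of $g_U$ by $1,\dots,t$ steps in the new variable. Each entry of $\bar g$ is at most $1/t$ times the total of its line, so $\bar g\le g_U/2$ on $H$. Thus

$$g_U(H)\le2\|g_U-\bar g\|\le2W(g)(t/k)^\gamma,$$

which proves the claim.

The winning ratio $Y$ in the exponential race is standard exponential, and is independent of the winner and of the earlier values. The winner's rank is $Ykg(i\mid\cdot)$. Apply the claim with $\lambda/Y$ in place of $\lambda$, and use $\mathbb EY^\gamma\le1$. ∎

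Put $u=\hat p-p$ and

$$\Delta=\varepsilon+M(p,g)+M(p,\hat p)+\rho^2(p,g)+\rho^2(p,\hat p)+\|u\|_g .$$

**Lemma 2.** *For each $\xi$, $\mathbb E\Delta\lesssim rB\varepsilon(\log k)^2$.*

*Proof.* The quantity $\tilde p^{(i)}(A)$ is an average of independent, uniformly bounded variables with second moment $O\{p^\sharp(A)\}$. Consider a fixed family of at most $e^m$ sets, $m\ge1$. Bernstein's inequality and a union bound give a random variable $Z\ge0$ such that, throughout the family,

$$|\tilde p^{(i)}(A)-\bar p(A)|\lesssim\sqrt{p^\sharp(A)Z}+Z,\qquad \mathbb EZ\lesssim m/n_0. \tag{5}$$

A $D$-dimensional space of functions on the grid generates at most $(k^d+1)^D$ sets $\{\phi>0\}$ (Sauer, 1972). For $\mathcal A$ we may therefore take $m\lesssim k^s\log k$.

For $b,c,c'\ge0$, the inequality $|a-b|\le c\sqrt b+c'$ implies $|\sqrt{a_+}-\sqrt b|\le c+\sqrt{c'}$. So (4) and (5) give

$$\rho^2(p,\tilde p^{(1)})\lesssim Z+\sqrt{Bk^{-\gamma}Z}+B\varepsilon .$$

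By (2) this has expectation $O(B\varepsilon\log k)$. The Cauchy–Schwarz inequality gives $\mathbb E\tilde M(p)\lesssim\sqrt{k^s/N}+B\varepsilon\lesssim B\varepsilon$. Comparing $g$ with $p$ in (A), we obtain

$$\mathbb E\{M(p,g)+\rho^2(p,g)+\varepsilon W(g)\}\lesssim B\varepsilon\log k. \tag{6}$$

Next we bound $\|\tilde p^{(2)}-p\|_g$. Fix $g$ and $\omega$, which are independent of $\tilde p^{(2)}$, and let $j_*=\lceil\log_2k\rceil$. For $0\le j<j_*$, let $D_j$ be the set of $x$ for which $j$ is the least non-negative integer such that all imputed values in all the $x^{S,a}$ have rank at most $2^j$. Let $D_{j_*}$ be the rest of the grid.

For $j\ge1$, $D_j$ is contained in the union over $S$ of the sets on which some value imputed to $x_S$ has rank above $2^{j-1}$. Each of these sets depends only on $x_S$. Lemma 1 therefore gives

$$\mathbb E_\omega\,p(D_j)\lesssim rW(g)2^{-j\gamma}+M(p,g),$$

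and this bound is trivial for $j=0$. By (2), (4) and (6),

$$\mathbb E\,p^\sharp(D_j)\lesssim rB2^{-j\gamma}\log k. \tag{7}$$

Since $\phi_S(x^{S,a})=\phi_S(x)$, the terms of $\phi(x)$ in (3) cancel, leaving

$$T\phi(x)=-\frac1r\sum_a\sum_S\sum_{S'\ne S}\phi_{S'}(x^{S,a}).$$

Every term on the right has an imputed argument, because $S'\not\subset S$. For $j<j_*$ let $\nu_j$ be the number of triples $(a,l,i)$ of rank at most $2^j$, and put $\nu_{j_*}=2^{j_*}$. Then $\mathbb E\nu_j\le rd2^j$, and the restrictions of the functions $T\phi$ to $D_j$ form a space of dimension $O(\nu_jk^{s-1})$.

We may thus apply (5) to the sets $D_j\cap\{T\phi>t\}$ with $m=m_j$, where $\mathbb Em_j\lesssim r2^jk^{s-1}\log k$. By (7), the Cauchy–Schwarz inequality and (2), their expected largest deviation is at most a constant times

$$r\log k\,\Big\{\big(B2^{j(1-\gamma)}k^{s-1}/n_0\big)^{1/2}+k^s/n_0\Big\}\lesssim rB\varepsilon\log k .$$

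Summing over $j$ and adding $\|\bar p-p\|$ gives $\mathbb E\|\tilde p^{(2)}-p\|_g\lesssim rB\varepsilon(\log k)^2$. Comparison of $\hat p$ with $p$ in (B) completes the proof. ∎

The next two lemmas hold for every realization of the data. Write $[t]_c$ for $t$ truncated to $[-c,c]$.

**Lemma 3.** *Let $r=1$. For every $\phi\in V$ with $\phi\ge-1$,*

$$\langle\hat p,\min(\phi,1)\rangle-\langle p,\min(\phi,2)\rangle\le C\Delta .$$

*Proof.* Put $\chi=\min(\phi,2)$, $H=\{\phi>2\}$ and $\tau=\hat p(H)$. The left-hand side is at most $\langle u,\chi\rangle-\tau$.

Fix $\omega$. Let $\psi(x)=\sum_S\chi(x^{S,1})$ and $c=2+2|\mathcal S|$, and define $G$ by

$$\chi=\psi+[T\phi]_c+G .$$

Each term of $\psi$ is a function of some $x_S$ and is bounded by 2, so $|\langle u,\psi\rangle|\le2M(p,\hat p)$. Since $u$ has total zero, integration over level sets gives $\mathbb E_\omega|\langle u,[T\phi]_c\rangle|\le2c\|u\|_g$.

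The remainder $G$ is bounded by $2c$. It vanishes outside the set $H'$ of those $x$ for which $x$ or some $x^{S,1}$ lies in $H$. Now $\phi$, $\psi$ and $T\phi$ all belong to $V$. The three sets $\{\phi>2\}$, $\{T\phi>c\}$ and $\{T\phi<-c\}$ cut the grid into at most six pieces, on each of which $G$ agrees with a member of $V$.

For $t>0$, the sets $\{G>t\}$ and $\{G<-t\}$ therefore belong to $\mathcal A$ and lie in $H'$. With $\rho=\rho(p,\hat p)$, any such set $A$ has $|u(A)|\le\rho^2+2\rho\sqrt{\hat p(H')}$. Hence

$$|\langle u,G\rangle|\lesssim\Delta+\sqrt{\Delta\,\hat p(H')}.$$

Finally,

$$\mathbb E_\omega\,\hat p(H')\le\tau+\sum_S\{g(H)+\|\hat p_S-g_S\|\}\lesssim\tau+\Delta,$$

because $\sqrt{g(H)}\le\sqrt\tau+\rho(g,\hat p)$. Averaging over $\omega$ shows that $\langle u,\chi\rangle-\tau\le C\Delta+C\sqrt{\Delta\tau}-\tau$. This is at most a constant times $\Delta$. ∎

**Lemma 4.** *Suppose that $\log p$, $\log g$ and $\log\hat p$ lie in $V$. Let $1<\theta\le2$ and $r=\lceil(32|\mathcal S|)^{\theta/(\theta-1)}\rceil$. Then, with a constant independent of $\theta$,*

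$$\|u\|\lesssim(r\Delta\log k)^{1/\theta}.$$

*Proof.* Put $\eta=\Delta\log k$. The set $A_t=\{p>(1+t)g\}$ belongs to $\mathcal A$, so $p(A_t)\lesssim\rho^2(p,g)/t^2$ for $0<t\le1$. Splitting the following integral at $t=\sqrt\varepsilon$ gives

$$\sum_{p>g}(\sqrt p-\sqrt g)^2\le\int_0^12t\,p(A_t)\,dt\lesssim\eta .$$

The same argument applies with $p$ and $g$ interchanged, and with $\hat p$ in place of $p$. Thus the table $\delta=(\sqrt p-\sqrt g)^2+(\sqrt{\hat p}-\sqrt g)^2$ has total $O(\eta)$.

Let $\phi=\log(\hat p/p)\in V$ and $\chi=[\phi]_1$. Where both $p/g$ and $\hat p/g$ lie in $[e^{-1/2},e^{1/2}]$, we have $\chi=\phi$, and Taylor's formula gives $|u-g\chi|\lesssim\delta$. At every other point $p+\hat p+g\lesssim\delta$. Hence

$$\|u-g\chi\|+g\{\phi\ne\chi\}\lesssim\eta. \tag{8}$$

Let $X$ have law $g$, and let $\|\cdot\|_\theta$ be the $L^\theta$ norm with respect to $(X,\omega)$. The variable $\mu_S=\mathbb E\{\chi(X)\mid X_S\}$ is bounded by 1. By (8), $\mathbb E|\mu_S|\le\|u_S\|+C\eta\lesssim\eta$, so $\|\mu_S\|_\theta\lesssim\eta^{1/\theta}$.

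Given $X$, the variables $\chi(X^{S,a})$, $a\le r$, are independent with mean $\mu_S$. Unconditionally each $X^{S,a}$ has law $g$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_a|^\theta\le2\sum\mathbb E|Y_a|^\theta$ for independent centred variables. Applied conditionally on $X$, it gives

$$\Big\|\frac1r\sum_a\chi(X^{S,a})-\mu_S\Big\|_\theta\le4r^{1/\theta-1}\|\chi\|_\theta\le\frac{\|\chi\|_\theta}{8|\mathcal S|}.$$

Put $\zeta=[T\phi]_1$. By (8), outside an event of probability $O(r\eta)$ the functions $\phi$ and $\chi$ agree at $X$ and at all the $X^{S,a}$. In that case $|\chi-\zeta|\le|\sum_Sr^{-1}\sum_a\chi(X^{S,a})|$, and in every case $|\chi-\zeta|\le2$. Therefore

$$\|\chi-\zeta\|_\theta\le\tfrac18\|\chi\|_\theta+C(r\eta)^{1/\theta}.$$

So either $\|\chi\|_\theta\le8C(r\eta)^{1/\theta}$, or $\|\chi-\zeta\|_\theta\le\frac14\|\chi\|_\theta$. In the second case take $\psi=\operatorname{sign}(\zeta)|\zeta|^{\theta-1}$. By Hölder's inequality,

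$$\mathbb E(\chi\psi)\ge\|\zeta\|_\theta^{\theta-1}\big(\|\zeta\|_\theta-\|\chi-\zeta\|_\theta\big)\ge\tfrac38\|\chi\|_\theta^\theta .$$

On the other hand, $\psi$ is a continuous non-decreasing function of $T\phi$ with values in $[-1,1]$. So (3) and (8) give $\mathbb E(\chi\psi)\le2\|u\|_g+C\eta\lesssim\eta$.

In either case $\|\chi\|_\theta\lesssim(r\eta)^{1/\theta}$. The result follows, since $\|u\|\le\min(2,\|\chi\|_\theta+C\eta)$. ∎

*Proof of Theorem 1.* For $R_\times$, choose $1-1/\theta=(\log k)^{-1/2}$, so that $r\le\exp(C\sqrt{\log k})$. Combine (4) with Lemmas 2 and 4, average over $\xi$ and apply Jensen's inequality. This gives

$$\mathbb E\|\hat f-f\|_1\lesssim\{r^2\varepsilon(\log k)^4\}^{1/\theta}+\varepsilon\log k\lesssim\varepsilon\exp\big(C\sqrt{\log k}\big).$$

For $R_I$, the loss equals

$$\min_P\ \sup_{\psi,\phi}\ \Big\{\int\psi\,d(\hat f-P)+\int\phi\,d(P-f)\Big\}.$$

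Here $P$ ranges over all probability measures on $[-1,2]^d$, $\psi$ over continuous functions bounded by 1, and $\phi$ over sums of continuous functions of the $x_S$. The set of $P$ is convex and weakly compact, and the expression is continuous and affine in $P$ and in $(\psi,\phi)$. The minimum and supremum may therefore be interchanged (Sion, 1958).

The inner minimum is $\int\psi\hat f-\int\phi f+\min(\phi-\psi)$. Adding a constant to $\phi$ leaves this unchanged, so we may assume that $\min(\phi-\psi)=0$. Then $\phi\ge-1$ and $\psi\le\min(\phi,1)$. The loss is thus at most

$$\sup_{\phi\ge-1}\Big\{\int\hat f\min(\phi,1)-\int f\min(\phi,2)\Big\}.$$

By Lemma 3 and (4), this is at most a constant times the average of $\Delta+B\varepsilon$ over $\xi$. By Lemma 2 its expectation is $O\{\varepsilon(\log k)^3\}$. Since $\log k\lesssim\log n_0$, both bounds follow. ∎

## 5. LOWER BOUND IN THE TRIVARIATE CASE

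We use Assouad's lemma (see Tsybakov, 2009) in the following form. Let the law of the data be indexed by $\sigma\in\{-1,1\}^\nu$, and suppose that changing one sign alters the probability of any event by at most $\frac34$. Suppose also that the loss is at least $\sum_i\|\hat w_i-w_i(\sigma_i)\|$, where $\hat w_i$ depends only on the estimate and $\|w_i(1)-w_i(-1)\|\ge\delta$. Then the maximum risk is at least $\nu\delta/8$.

In all the constructions, "smooth" means infinitely differentiable on the whole space. Variables that are not mentioned are independent of the rest and have a fixed smooth density supported in $[0,1]$.

The first term of (1) is classical and applies to every design. Let $\kappa$ be a smooth density supported in $[0,1]^t$, with $\kappa\ge\frac12$ on $[\frac14,\frac34]^t$. Cut the latter cube into $m^t$ equal subcubes. Inside the $i$th subcube place a rescaled copy $\zeta_i$ of a fixed non-zero smooth function, bounded by 1, that integrates to zero in each variable separately. The densities

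$$\kappa+\tfrac14m^{-\beta}\sum_i\sigma_i\zeta_i \tag{9}$$

satisfy the smoothness condition uniformly in $m$. Neighbours differ by an amount of order $m^{-\beta-t}$ in $L^1$, and by $O(m^{-2\beta-t})$ in $\chi^2$ divergence.

Place (9) on a pattern of size $t=s$, with $m$ a large multiple of $N^{1/(2\beta+s)}$. Both losses dominate the error in that marginal, so both risks are at least of order $N^{-\beta/(2\beta+s)}$. (With $t=d$ the perturbations leave all proper marginals unchanged, which justifies the remark about unrestricted densities in Section 1.)

For the second term, first let $d=3$, with all pairs observed.

**Lemma 5.** *There are a set $\Gamma\subset\{1,2,\dots\}^3$ and a nowhere zero function $v$ on $\Gamma$, with $\sum|v|=1$, that have the following properties.*

(a) *$\sum_y|v(y)|(\max_ly_l)^c<\infty$ for every $c$.*

(b) *The marginal of $v$ on every pattern is zero.*

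(c) *A point lies in $\Gamma$ whenever its projection on each pattern lies in the corresponding projection of $\Gamma$.*

(d) *No non-zero, finitely supported function on $\Gamma$ has zero marginals on all patterns.*

*Proof.* Take three vertices, and directed edges $e(l,j)$, $j\ge0$, from vertex $l$ to vertex $l+1$ modulo 3. Write $(j_1,j_2,j_3)$ for the circuit with edges $e(1,j_1),e(2,j_2),e(3,j_3)$. For each $j\ge0$ use the circuits

$$(j,j,j),\qquad(j,j+1,0),\qquad(j,0,j+1),$$

with weights $2^{-j}$, $-2^{-j-1}$ and $-2^{-j-1}$ respectively. The total weight through every edge is zero.

No non-zero, finitely supported weighting of these circuits has this property. To see this, take the largest $j$ that occurs. The edges $e(2,j+1)$ and $e(3,j+1)$ force the last two weights to vanish, and $e(1,j)$ then forces the first to vanish.

Let $\Gamma$ consist of the triples (circuit, edge of that circuit, end of that edge), with circuits and edges numbered in order of $j$. Let $v$ be proportional to the weight of the circuit, with a plus sign at the head of the edge and a minus sign at its tail. Properties (a)–(c) are immediate.

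For (d), vanishing (circuit, edge) and (circuit, vertex) marginals force a function to arise in this way from some weighting of the circuits. A vanishing (edge, vertex) marginal then forces that weighting to be zero. ∎

Let $\Gamma_J$ be the part of $\Gamma$ with all labels at most $J$. It still satisfies (c) and (d). By (d) and linear duality, every function on $\Gamma_J$ is a sum of functions of the patterns. It follows from (c) and (d) that any table with positive entries exactly on $\Gamma_J$ has product form, and is the only non-negative table with its marginals.

Let $w^\pm$ be the probability tables on $\Gamma_J$ proportional to $|v|\pm v/2$. As $J\to\infty$,

$$\|w^+-w^-\|\to1,\qquad\|w^+_S-w^-_S\|\to0\quad(S\in\mathcal S). \tag{10}$$

To pass to densities, associate with label $j$ a rescaled copy $b_j$ of a fixed smooth density, supported inside $(1/(j+1),1/j)$. A table $w$ then gives the function

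$$F_w(x)=\sum_yw(y)\prod_lb_{y_l}(x_l).$$

By (a), if $|w|\lesssim|v|$, each derivative of $F_w$ is bounded uniformly in $J$.

We now arrange $m^s$ copies of this structure, where at present $s=2$. Put

$$\mathcal L=\{(a,b,a+b):1\le a,b\le m\},\qquad Q(i)=(i_1+i_2-i_3)^2 .$$

Only the following facts are used. The function $Q$ is non-negative, is a sum of functions of the patterns, and vanishes on $\mathcal L$. Any zero of $Q$ is determined by its projection on any one pattern.

Cut $[0,\frac12]^d$ into $(dm)^d$ equal cubes. In cube $i\in\mathcal L$ place a rescaled copy of $F_{w^{\sigma_i}}$ with mass $\frac12m^{-\beta-s}$. Give the remaining mass to a fixed product of smooth univariate densities supported inside $(\frac12,1)^d$. Call the result $f_\sigma$.

The part of $f_\sigma$ in the small cubes has $j$th derivatives of $L^1$ norm $O(m^{j-\beta})$. Its $q$th derivatives therefore have $L^1$ modulus of continuity $O\{m^{q-\beta}\min(1,m|t|)\}=O(|t|^\alpha)$. So $f_\sigma\in\mathcal F$, with room to spare if $L$ is large.

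Moreover, $f_\sigma$ is a limit of members of $\mathcal F_\times$. Define a factor for each pattern $S$ as follows. Over the projection of cube $i\in\mathcal L$, use the factor of the copy placed in that cube; these projections are disjoint. Over the projection of the large cube, use the factor of the density placed there. Elsewhere use zero.

Since the design is connected, the product of these factors equals $f_\sigma$ except on certain small cubes with $Q(i)\ge1$. Multiplication by $\exp\{-\Lambda Q(i)\}$ on the small cubes preserves the product form. After normalization the result converges to $f_\sigma$, with all derivatives, as $\Lambda\to\infty$. For fixed sample sizes the $L^1$ risk is continuous in $f$, and the $L^1$ loss dominates the distance to $I(f)$. A lower bound for the latter loss over the $f_\sigma$ thus serves for both problems.

Let $P\in I(f_\sigma)$. Its marginals confine it to the large cube and to small cubes whose projections all come from $\mathcal L$. They also force the integral of $Q$ over the small cubes to vanish, so only cubes in $\mathcal L$ can occur. Within cube $i$, the table of labels under $P$ then has the marginals of $\frac12m^{-\beta-s}w^{\sigma_i}$, and so equals that table.

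The loss therefore has the form required by Assouad's lemma, with $\hat w_i$ the table of labels under $\hat f$ in cube $i$. By (10) we may take $\delta=\frac14m^{-\beta-s}$ for large $J$.

Take $m=\lceil n_0^{1/(\beta+s)}\rceil$. Changing one sign alters probabilities for the complete sample by at most $\frac12n_0m^{-\beta-s}\le\frac12$. Whatever the value of $n$, (10) allows us to choose $J$ so large that probabilities for the incomplete samples are altered by at most $\frac14$. Hence

$$\min(R_I,R_\times)\gtrsim m^{-\beta}\gtrsim n_0^{-\beta/(\beta+s)}. \tag{11}$$

For $\beta\le1$ this is the second term of (1).

## 6. MULTIVARIATE GENERALIZATIONS

The proof of (11) applies to any connected design that has analogues of $\Gamma$, $v$, $\mathcal L$ and $Q$.

For all $s$-subsets of $s+1$ variables, use $\Gamma\times\{1,2\}^{s-2}$, and multiply $v$ by $\frac12(-1)^{y_l}$ for each new variable $l$. Properties (a)–(d) are inherited. Take

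$$\mathcal L=\{(i_1,\dots,i_s,i_1+\dots+i_s):1\le i_l\le m\},\qquad Q=(i_1+\dots+i_s-i_{s+1})^2 .$$

For a cycle of length $\ell$, use the points $(y_1,y_2,y_3,y_3,\dots,y_3)$ with $(y_1,y_2,y_3)\in\Gamma$, which again inherit (a)–(d). Take

$$\mathcal L=\{(a+b,a+2b,\dots,a+(\ell-1)b,\ b):1\le a,b\le m\},$$

$$Q=\sum_{l=1}^{\ell-2}(i_{l+1}-i_l-i_\ell)^2=\sum_{l=1}^{\ell-2}(i_{l+1}-i_l)^2-2i_\ell(i_{\ell-1}-i_1)+(\ell-2)i_\ell^2 .$$

The second expression involves only edges of the cycle, and the two coordinates on any edge determine a zero of $Q$.

In cases (i) and (ii) of Theorem 2, apply the first construction to any $s+1$ of the variables. In case (iii), apply the second to a shortest cycle, which has no chords. This proves Theorem 2 for $\beta\le1$.

There remains case (i) with $\beta>1$. Relabel the points of $\Gamma$ in Lemma 5 by their three pair projections, coding pairs by integers of polynomial size. Property (a) is preserved. Properties (b) and (d) now hold for the three *univariate* marginals. Property (c) still holds for pairs, because the pair projections force the three new labels to come from a single old triple. Let $v_J$ be the restriction of $v$ to the new $\Gamma_J$, scaled so that $\|v_J\|=1$.

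Since $d\ge s+2$, we may choose $s-1$ variables $z$ and three further variables $x$. With $\kappa$ and $\zeta_i$ as in (9) for $t=s-1$, put

$$f_\sigma(z,x)=\kappa(z)F_{|v_J|}(x)+\tfrac14m^{-\beta}\sum_i\sigma_i\zeta_i(z)F_{v_J}(x). \tag{12}$$

These are densities in $\mathcal F$, uniformly in $m$ and $J$. After division by $\kappa(z)$, the table of labels at each $z$ lies between $\frac12|v_J|$ and $\frac32|v_J|$. By (d), its logarithm on $\Gamma_J$ is a sum of three bounded functions, each depending on $z$ and one label. By (c), the indicator of $\Gamma_J$ is a product over pairs. Thus $f_\sigma\in\mathcal F_\times$.

If $P\in I(f_\sigma)$, its pair marginals confine the labels to $\Gamma_J$. By (d), its marginals on the three sets $(z,x_l)$ then determine the joint law of $z$ and the labels. Restricting that law to the $m^{s-1}$ subcubes puts the loss in Assouad's form, with $\delta\asymp m^{-\beta-s+1}$.

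Changing one sign has no effect on a pattern that omits a component of $z$. Any other pattern contains at most one component of $x$, so by (b) the effect on its marginal tends to zero as $J\to\infty$. For a complete observation, the $\chi^2$ divergence is $O(m^{-2\beta-s+1})$. Take $m$ to be a large multiple of $n_0^{1/(2\beta+s-1)}$, and then take $J$ large. This gives

$$\min(R_I,R_\times)\gtrsim n_0^{-\beta/(2\beta+s-1)},$$

and completes the proof of Theorem 2. ∎

The densities (9) and (12) are also $\beta$-smooth in the uniform norm. For $\beta\ge1$, the rate in case (i) therefore holds for the corresponding Hölder classes as well.

Some condition on the design is needed in Theorem 2. Suppose that the patterns can be ordered so that each meets the union of its predecessors within a single predecessor. This is the decomposable case of Vorob'ev (1962), and it includes all forests. The product of the successive conditional densities lies in $I(f)$, and it equals $f$ when $f$ has product form.

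Estimating these conditionals from marginal density estimates adds, at each step, at most twice the $L^1$ error in that marginal. Both risks are then of order $N^{-\beta/(2\beta+s)}$. For $\beta\le1$, the exponents are thus determined for every design consisting of pairs.

Several matters are not settled here. If each record omits just one variable and $\beta>1$, Theorem 1 and (11) show only that the reduction in dimension lies between 1 and $\beta$. This includes twice differentiable densities of three variables observed in pairs. The lower bounds use densities with zeros, and say nothing about classes with a fixed positive lower bound. Finally, the estimates require knowledge of $\beta$, and no claim is made that (A) and (B) can be computed quickly.
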